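# Separating Infinitely Many Sets of a Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Stephan studied learners which receive texts for two members of a class of disjoint sets and find, in the limit, a program separating them. This paper asks whether a class can resist such learners on each of its infinite subclasses. The question is answered for plain separation and for the confident, conservative, set-driven, Popperian and total variants. There are two main results.

(1) Every infinite class of disjoint recursive sets has an infinite subclass on which total separating functions can be learned. One fixed learner, which is confident, conservative and set-driven at once, works for all classes, and the pairs on which it fails form a locally finite graph. This is optimal: every locally finite graph is an obstacle to all learners on some class. For uniformly enumerable classes, the worst-case cost of selecting the subclass is exactly $\mathbf 0''$.

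(2) There is an infinite class of recursively enumerable sets, any two of them recursively separable, on which every learner succeeds for only finitely many pairs. For recursively enumerable sets, passing to an infinite subclass makes set-drivenness free and gives no other new implication between the criteria.

## 1 Introduction

In Gold's model of learning [5], a machine reads an enumeration of a set, makes conjectures, and must eventually settle on a correct one. Jain and Stephan [7] combined this model with the recursion-theoretic notion of separation. Their learner, called a *sep-identifier*, reads enumerations of two members of a class of pairwise disjoint sets. It must settle on a program which outputs 0 on the first set and 1 on the second. They determined all implications between five restricted forms of this task.

Success in this model is a property of pairs. Each learner therefore defines a graph on a class, and the subclasses which it sep-identifies are the cliques of that graph. This suggests a question in the spirit of Ramsey's theorem: must some learner have an infinite clique?

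For ordinary learning the corresponding answer is negative. No finite team of learners learns all recursive sets [13], so one can choose in the $n$th column of $\mathbb N\times\mathbb N$ a recursive set learned by none of the first $n$ learners. The resulting class has no infinite learnable subclass. Its members, however, are separated by their columns. The counterexamples in [7] have a similar weakness. They consist either of finite sets or of pairs placed in different columns, and each has an infinite subclass meeting all five criteria.

For recursive sets this is not an accident. The minima of disjoint nonempty sets tend to infinity. So, if $L$ is recursive, almost every other member of the class reveals through its minimum an upper bound on a program for $L$. Freivalds and Wiehagen [3] showed that such a bound suffices for learning a recursive function. Section 2 refines their method to obtain a single learner with four of the five properties. Section 3 determines how many pairs must be given up, and how hard it is to find an infinite subclass avoiding them.

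For recursively enumerable sets the situation is reversed. Sections 4 and 5 construct classes which defeat each learner of a given kind on all but finitely many pairs, while remaining sep-identifiable under the other criteria.

Besides [7], the closest earlier work is that of Jain, Menzel and Stephan [6]. They asked whether every infinite learnable class of recursive functions has an infinite subclass learnable under a stricter criterion. Result (1) needs no learnability assumption on the class. Methods taken from other sources are credited where they are used.

**Notation.** Recursion-theoretic notation follows Rogers [11], and "r.e." abbreviates "recursively enumerable". We fix an acceptable numbering $\varphi$ with domains $W_e$ and the usual pairing function $\langle\cdot,\cdot\rangle$, extended to tuples. The halting set is $K$, its jump is $K'$, and $K_b=\{x:\varphi_x(x)=b\}$. The sets $K_0,K_1$ are recursively inseparable. The set $\mathrm{Inf}=\{y:W_y\text{ is infinite}\}$ is $\Pi^0_2$-complete, so every $\Sigma^0_2$ superset of it meets its complement $\mathrm{Fin}$. A *class* is always a collection of pairwise disjoint nonempty r.e. sets.

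**Definition 1** [5,7] A *sequence over* $S$ is a finite string of elements of $S\cup\{\#\}$. Its *content* is the set of numbers in it, and $\lambda$ is the empty string. A *text* for $S$ is an infinite string of this kind with content $S$. A *doubletext* is a pair of texts for two disjoint sets, which need not be r.e. The set $\mathrm{SEQ}^2$ consists of the pairs of sequences with equal lengths and disjoint contents. Its subset $\mathrm{SEQ}^2(L,L')$ consists of the pairs whose components are over $L$ and $L'$, respectively.

**Definition 2** [7] A partial $\{0,1\}$-valued function *separates* $(L,L')$ if it is 0 on all of $L$ and 1 on all of $L'$. A *sep-identifier* is a total recursive map $M:\mathrm{SEQ}^2\to\mathbb N\cup\{?\}$. It *sep-identifies* $(L,L')$ if, on every doubletext for $(L,L')$, it converges to an index of a function separating this pair. It *handles* $\{L,L'\}$ if it sep-identifies both $(L,L')$ and $(L',L)$. It *sep-identifies a class* if it handles every pair of distinct members.

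## 2 The Criteria on Infinite Subclasses

**Definition 3** [7] Let $M$ be a sep-identifier.

(a) $M$ is *Popperian* if every program it outputs is total.

(b) $M$ is *conservative* if, having output a program $e$, it outputs only $e$ or ? on those extensions of the input whose contents are separated by the values 0 and 1 of $\varphi_e$.

(c) $M$ is *set-driven* if its output depends only on the two contents.

(d) $M$ is *confident* if it converges, possibly to ?, on every doubletext.

(e) $M$ is a *recsep-identifier* for a class if it sep-identifies the class and its final programs on pairs from the class are total.

A class *meets* one of these five criteria if it is sep-identified by some $M$ with the corresponding property.

**Remark 4** Two known facts will be used. First, every class meeting the Popperian criterion also meets the conservative, set-driven and recsep criteria [7, Theorem 9]. Second, a machine which converges on all texts for a set $S$ has a *stabilizing sequence* on $S$, that is, a sequence over $S$ such that no extension over $S$ changes the output [1,4]. The same holds for doubletexts. Indeed, otherwise one could alternate between forcing a change and presenting the next element.

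For a possibly empty set $\mathcal I$ of criteria and a criterion $J$, write $\mathcal I\leadsto J$ for the following statement: every infinite sep-identifiable class meeting all criteria in $\mathcal I$ has an infinite subclass meeting $J$.

**Theorem 5**

(a) *Every infinite class of recursive sets has an infinite subclass with a confident, conservative and set-driven recsep-identifier. For classes of recursive sets, $\mathcal I\leadsto J$ fails exactly when $J$ is the Popperian criterion and $J\notin\mathcal I$.*

(b) *Some infinite class of r.e. sets has no infinite sep-identifiable subclass. For classes of r.e. sets, $\mathcal I\leadsto J$ holds exactly in the following cases:*

- *$J\in\mathcal I$;*
- *$J$ is the set-driven criterion;*
- *$\mathcal I$ contains the Popperian criterion and $J$ is the conservative or the recsep criterion.*

*In all counterexamples, any two members can be taken to be recursively separable.*

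The positive assertions follow from Remark 4, Corollary 7 and Proposition 8. The class without an infinite sep-identifiable subclass is given by Theorem 21. The other counterexamples are as follows.

| Criterion met by no infinite subclass | Criteria met by the whole class | Result |
|---|---|---|
| Popperian | the other four | Proposition 9 |
| recsep | confident, conservative, set-driven | Proposition 14 |
| confident | the other four | Proposition 17 |
| conservative | confident, set-driven, recsep | Theorem 22 |

The next construction uses an upper bound as in [3] and amalgamates programs as in [2]. To combine conservativeness with set-drivenness, each hypothesis is built so that any data consistent with it lead to the same history of corrections.

**Theorem 6** *There is a confident, conservative and set-driven sep-identifier $U$ with the following property. For every nonempty recursive $L$ there is a number $c(L)$ such that $U$ handles $\{L,L'\}$, with total final programs, whenever $L'$ is nonempty, disjoint from $L$ and satisfies $\min L'>c(L)$.*

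**Proof.** If $L$ is finite, let $c(L)=\max L$. Otherwise let $c(L)$ be the maximum of $\min L$ and the least index of the characteristic function of $L$.

**The hypotheses.** Fix $b$. For an increasing string $\rho=x_1\dots x_k$ of numbers above $b$, put $\operatorname{last}(\rho)=x_k$, and put $\operatorname{last}(\lambda)=b$. We define partial-recursive functions $h_\rho$ and, for nonempty $\rho$, finite sets $E_\rho$ of programs.

Let $h_\lambda(u)=1$ for $u<b$ and $h_\lambda(u)=0$ for $u\ge b$. Suppose that $x>\operatorname{last}(\rho)$ and that $h_\rho(x)$ is defined. If $\rho=\lambda$, let $E_{\rho x}=\{0,\dots,b\}$. Otherwise obtain $E_{\rho x}$ from $E_\rho$ by deleting the program which supplied the value $h_\rho(x)$. Put

$$
h_{\rho x}(u)=\begin{cases}
h_\rho(u)&\text{if }u<x,\\
1-h_\rho(x)&\text{if }u=x,\\
\varphi_e(u)&\text{if }u>x,
\end{cases}
$$

where the supplier $e$ is the first member of $E_{\rho x}$ found, in a fixed dovetailing, to halt on $u$ with value 0 or 1. If there is none, $h_{\rho x}(u)$ is undefined.

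Programs for these functions are found effectively from $b$ and $\rho$. Since $\operatorname{card}(E_\rho)=b+2-|\rho|$, only strings of length at most $b+2$ arise.

Now let $X,Y$ be disjoint sets with $\min X<\min Y=b$, and call their elements *data*. A function is *right* at a datum if its value there is 1 for a datum in $X$, and 0 for a datum in $Y$. It is *wrong* there if it is defined and not right.

The *trace* of $(X,Y)$ is obtained as follows. Start with $\rho=\lambda$. If there is a least datum $x$ at which $h_\rho$ is not right, and $h_\rho(x)$ is defined, replace $\rho$ by $\rho x$ and repeat. Otherwise stop. By induction, $h_\rho$ is right at all data up to $\operatorname{last}(\rho)$, so the strings are indeed increasing. The trace is the final string.

**Construction of $U$.** If one of the two contents is empty, output ?. Otherwise let $X$ be the content with the smaller minimum and $Y$ the other one. Put $b=\min Y$, $t=\operatorname{card}(X\cup Y)$ and $\rho=\lambda$.

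1. Run $h_\rho$ for $t$ steps on each datum above $\operatorname{last}(\rho)$.
2. If no wrong value appears, output the canonical program for $h_\rho$ if $X$ is the second content, and that for $1-h_\rho$ if $X$ is the first.
3. Otherwise let $x$ be the least datum at which a wrong value appears. If all computations in step 1 on data below $x$ have halted, replace $\rho$ by $\rho x$ and return to step 1. If not, output ?.

The loop visits only initial segments of the trace. Thus $U$ is total, and it is clearly set-driven.

**$U$ is conservative.** Suppose that $U$ outputs the program belonging to $\rho$ on $(X,Y)$. Let $h_\rho$ be right at all data of a later pair $(X',Y')$, where $X\subseteq X'$ and $Y\subseteq Y'$. Since $h_\rho$ is 1 below $b$, we have $\min X'<\min Y'=b$.

Let $\pi x$ be an initial segment of $\rho$. Then $h_\pi$ agrees with $h_\rho$ below $x$ and is wrong at $x$. Hence the trace of $(X',Y')$ is $\rho$. The wrong value $h_\pi(x)$ was visible before and remains visible, so the loop cannot output a program at $\pi$. Its output is therefore the old program or ?.

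**$U$ is confident.** Convergence is immediate if one of the presented sets is empty or both are finite. Otherwise $b$ and the roles of $X,Y$ stabilize, and $t$ tends to infinity. Eventually the loop always reaches the trace $\rho$ of the two complete sets. If $h_\rho$ is wrong at no datum, $U$ converges to the program belonging to $\rho$. If it is wrong at some datum, this is eventually always seen. The loop cannot go beyond $\rho$, so $U$ converges to ?.

**$U$ is correct.** Let $\min L'>c(L)$. In the limit, $X=L$, $Y=L'$ and $b=\min L'$. If $L$ is finite, $h_\lambda$ is total and right at all data. If $L$ is infinite, some $e\le b$ computes its characteristic function. This program never supplies a wrong value, so it is never deleted along the trace. All functions along the trace are therefore total, and the last one is right at all data. In both cases $U$ converges to a total separating program. ∎

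A graph is *locally finite* if each vertex lies on only finitely many edges.

**Corollary 7** *In a class of recursive sets, the pairs which $U$ does not handle with total final programs form a locally finite graph. If the class is infinite, $U$ is a recsep-identifier for an infinite subclass.*

**Proof.** By disjointness, only finitely many members have minimum at most $c(L)$. For the subclass, choose successively members $L_n$ with $\min L_n>c(L_m)$ for all $m<n$. ∎

**Proposition 8** *Every infinite sep-identifiable class has an infinite subclass meeting the set-driven criterion.*

**Proof.** If infinitely many members are finite, apply Corollary 7 to them. Otherwise discard the finite members and use the standard search for a stabilizing sequence [4,9], as follows.

Let $M$ sep-identify the class. Given contents $X,Y$, find the first pair in $\mathrm{SEQ}^2(X,Y)$, in a fixed enumeration of $\mathrm{SEQ}^2$, such that no extension in $\mathrm{SEQ}^2(X,Y)$ of length at most $\operatorname{card}(X\cup Y)$ changes the output of $M$. Output the value of $M$ on this pair. The search ends because all sufficiently long pairs qualify. On a doubletext for two infinite members, it converges to the first stabilizing pair. The output of $M$ on that pair is its limit on some doubletext for these members, and hence is correct. ∎

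**Proposition 9** *There is an infinite class of recursive sets which has a confident, conservative and set-driven recsep-identifier, but has no infinite subclass meeting the Popperian criterion.*

**Proof.** List the Popperian sep-identifiers, non-effectively, as $M_0,M_1,\dots$. We iterate Post's simple-set construction [10], starting from $Z_0=\mathbb N$.

Suppose that $Z_n=\{z_0<z_1<\cdots\}$ is infinite and recursive. Take a uniformly recursive family $R_0,R_1,\dots$ containing all cofinite sets and all sets $\varphi_e^{-1}(1)$ with $e$ output by one of $M_0,\dots,M_n$. For each $i$, put into $L_n$ the least $z_j\in R_i$ with $j>2i$, if there is one.

The set $L_n$ is recursive, since only indices $i<j/2$ can contribute $z_j$. It is infinite, since it meets every cofinite set. At most $i$ of the numbers $z_0,\dots,z_{2i}$ are used, so $Z_{n+1}=Z_n-L_n$ is infinite and recursive.

If $R_i$ is disjoint from $L_n$, then $R_i\cap Z_n$ is finite, so $R_i$ includes no $L_k$ with $k>n$. Thus $M_e$ fails on $(L_n,L_k)$ whenever $e\le n<k$, and no infinite subclass of $\{L_0,L_1,\dots\}$ meets the Popperian criterion. Now pass to the subclass given by Corollary 7. ∎

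## 3 Diagonalizing Against Dense and Easily Found Subclasses

Local finiteness cannot be improved in Corollary 7, even if the learner may depend on the class. The proof uses an effective form of the familiar fact that a meagre set can be avoided while infinitely many coordinates are left free.

**Proposition 10** *Let $P,P',Z$ be pairwise disjoint recursive sets with $Z$ infinite, and let $M$ be a sep-identifier. There are pairwise disjoint recursive subsets $Q,Q',Z'$ of $Z$, with $Z'$ infinite, such that $M$ sep-identifies no disjoint pair $(L,L')$ satisfying*

$$P\cup Q\subseteq L\subseteq P\cup Q\cup Z',\qquad P'\cup Q'\subseteq L'\subseteq P'\cup Q'\cup Z'.$$

**Proof.** Write $Z=\{z_0<z_1<\cdots\}$. An infinite word $w$ over $\{0,1,*\}$ determines the pair

$$\bigl(P\cup\{z_i:w_i=0\},\ P'\cup\{z_i:w_i=1\}\bigr).$$

Present each of these sets by the text whose $x$th symbol is $x$ if $x$ belongs to the set, and $\#$ otherwise. A finite word $w$ determines the first $z_{|w|}$ symbols of both texts. Let $\mu(w)$ be the output of $M$ on them.

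We construct a recursive infinite word $\pi$ over $\{0,1,*,\square\}$ with infinitely many blanks $\square$, such that $M$ fails however the blanks are filled. Then $Q,Q',Z'$ consist of the $z_i$ with $\pi_i=0,1,\square$, respectively.

*Case 1: $\mu$ is constant on the extensions of some $w$.* If $\mu(w)$ is a program with value 0 at $z_{|w|}$, let $\pi=w1\square^\infty$. Otherwise let $\pi=w0\square^\infty$. The only possible limit of $M$ is $\mu(w)$, and it fails at $z_{|w|}$.

*Case 2: every word has an extension changing $\mu$.* Build $\pi$ in rounds. Let $u_1,\dots,u_r$ be all fillings of the finite part built so far. Search successively for words $v_1,\dots,v_r$ over $\{0,1,*\}$ with

$$\mu(u_iv_1\cdots v_i)\ne\mu(u_iv_1\cdots v_{i-1}),$$

and append $v_1\cdots v_r\square$. On every filling of $\pi$, the output changes in every round, so $M$ diverges. ∎

**Theorem 11** *A graph $\Gamma$ on $\mathbb N$ is locally finite iff there are pairwise disjoint nonempty recursive sets $L_0,L_1,\dots$ such that each sep-identifier handles $\{L_m,L_n\}$ for only finitely many edges $\{m,n\}$ of $\Gamma$.*

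**Proof.** If such sets exist, then by Corollary 7 all but finitely many edges of $\Gamma$ belong to a locally finite graph. So $\Gamma$ is locally finite.

Conversely, list the edges without repetition, and list the sep-identifiers. Start with $L_n=\{2n\}$, and let $Z$ be the set of odd numbers. At the $t$th edge $\{m,n\}$, apply Proposition 10 to the current $L_m,L_n,Z$, once for each of the first $t$ sep-identifiers. After each application, add $Q$ to $L_m$, add $Q'$ to $L_n$ and replace $Z$ by $Z'$.

Later additions come from $Z'$, so each failure is permanent. By local finiteness, each $L_n$ is enlarged only finitely often. Its final value is therefore recursive. ∎

Taking for $\Gamma$ a disjoint union of arbitrarily large finite cliques gives a class of recursive sets which is not a finite union of sep-identifiable classes. Joining $m$ to all $n$ with $m<n\le f(m)$, for an arbitrary function $f$, shows that the infinite sep-identifiable subclasses can be forced to be arbitrarily sparse.

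Now consider classes which are given effectively. A uniformly r.e. class is always sep-identifiable [7], so the remaining difficulty is to obtain total separating functions.

**Proposition 12** *For every total function $G\le_T K'$ there is a uniformly r.e. sequence $R_0,R_1,\dots$ of pairwise disjoint nonempty recursive sets such that, for $i<j$, every index of a total function separating $(R_i,R_j)$ is at least $G(i)$.*

**Proof.** The graph of $G$ is $\Sigma^0_3$. So there are uniformly r.e. sets $V_{i,r}$ such that $G(i)=y$ iff some $V_{i,\langle y,w\rangle}$ is infinite. Let $r_i$ be the least $r$ with $V_{i,r}$ infinite. Then $r_i\ge G(i)$.

**Construction.** Put $2i$ into $R_i$. The *row* $(i,e,d)$ consists of the numbers $u_j=2\langle i,e,d,j\rangle+1$ with $j>i$. It is *active* at stage $s$ if exactly $d$ elements have appeared in $V_{i,0}\cup\dots\cup V_{i,e}$ by then.

At stage $s$, consider each active unfinished row with $i,e,d\le s$, and run $\varphi_e(u_j)$ for $s$ steps for $i<j\le s$. Whenever the value 0 appears, put $u_j$ into $R_j$. If the value 1 appears, put one such $u_j$ into $R_i$ and declare the row finished. The resulting sets are pairwise disjoint, and a row contributes at most one element to each of them.

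**Each $R_k$ is recursive.** Only rows with $i\le k$ contribute to $R_k$. Use as finite advice the numbers $r_i$ for $i\le k$, and the cardinalities $d_{i,e}$ of $V_{i,0}\cup\dots\cup V_{i,e}$ for $i\le k$ and $e<r_i$.

The rows $(i,e,d_{i,e})$ together contribute a finite set. The rows with $e<r_i$ and $d>d_{i,e}$ are never active. For every other row, one can wait until more than $d$ elements have appeared, after which the row contributes nothing.

**The lower bound.** Let $e<G(i)$ and let $\varphi_e$ be total and $\{0,1\}$-valued. The row $(i,e,d_{i,e})$ is active at almost all stages. Either it puts an element with value 1 into $R_i$, or it puts an element with value 0 into every $R_j$ with $j>i$. ∎

For the next proof and for Proposition 14, put

$$\beta(n)=\max\bigl(\{n\}\cup\{\varphi^K_e(\langle i,j\rangle):e,i,j\le n\text{ and the value is defined}\}\bigr).$$

This function is nondecreasing and recursive in $K'$. If $\theta$ is partial $K$-recursive and $j$ is large enough, then every defined value $\theta(i,j)$ with $i\le j$ is at most $\beta(j)$.

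**Theorem 13** *For a uniformly r.e. sequence $(R_i)$ of pairwise disjoint nonempty recursive sets, call $H\subseteq\mathbb N$ a selection if $H$ is infinite and $\{R_i:i\in H\}$ has a recsep-identifier. Every such sequence has a selection recursive in $K'$. For some such sequence, every selection computes $K'$.*

**Proof.** The oracle $K'$ decides whether $R_i$ is finite and whether a given program computes its characteristic function. So it computes $c(R_i)$ and $\min R_i$, and it can carry out the choice in Corollary 7 with increasing indices.

For the lower bound, apply Proposition 12 to $G(i)=\beta(\beta(i))+1$. Let $H$ be a selection with recsep-identifier $M$. Fix uniformly recursive texts for the $R_i$, and let $\theta(i,j)$ be the program to which $M$ converges on the texts for $(R_i,R_j)$, if there is one. Then $\theta$ is partial $K$-recursive. For $i<j$ in $H$ with $j$ large,

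$$\beta(j)\ge\theta(i,j)>\beta(\beta(i)),$$

and hence $j>\beta(i)$. Thus, for almost all $n$, the second element of $H$ above $n$ exceeds $\beta(n)$.

The running times of $\varphi_n(n)$ and of $\varphi_n^K(n)$ are partial $K$-recursive in $n$. For almost all $n$, they are therefore at most $\beta(n)$ when defined. The first bound shows that $H$ computes $K$, and the second then shows that $H$ computes $K'$. ∎

## 4 Diagonalizing on Almost All Pairs

The remaining counterexamples have a common form. Given an r.e. set $A$ and r.e. sets $B_0,B_1,\dots$ disjoint from $A$, define

$$
L_n=\{\langle n,n,0\rangle\}\cup\{\langle n,k,x\rangle:k>n,\ x\in A\}\cup\{\langle m,n,x\rangle:m<n,\ x\in B_n\}.\tag{1}
$$

These sets are r.e. and pairwise disjoint, and $L_n$ depends only on $n$, $A$ and $B_n$. Call $\langle n,n,0\rangle$ a *tag*. For $m<n$, the pair $(L_m,L_n)$ contains a copy of $(A,B_n)$. Conversely, if $\chi$ separates $(A,B_n)$, then $(L_m,L_n)$ is separated by

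$$
\chi_{m,n}(\langle i,j,x\rangle)=\begin{cases}
\chi(x)&\text{if }(i,j)=(m,n),\\
1&\text{if }(i,j)\ne(m,n)\text{ and }n\in\{i,j\},\\
0&\text{otherwise.}
\end{cases}
$$

In particular, the $L_n$ are pairwise recursively separable if every $B_n$ is recursive.

**Proposition 14** *There is an infinite class of pairwise recursively separable sets which has a confident, conservative and set-driven sep-identifier, but on which each sep-identifier handles only finitely many pairs with total final programs.*

**Proof.** Take the sets $R_n$ of Proposition 12 for $G=\beta+1$. Apply (1) to

$$A=\{\langle n,x\rangle:n\in\mathbb N,\ x\in R_n\},\qquad B_n=\{\langle n,x\rangle:x\in R_{n+1}\}.$$

Each $B_n$ is recursive, and the $L_n$ are uniformly r.e.

If each of its two inputs contains exactly one tag, say those of $L_m$ and $L_n$, the learner outputs a canonical program which is 0 on $L_m$, 1 on $L_n$ and undefined elsewhere. Otherwise it outputs ?. This learner is correct and set-driven. It is confident and conservative because, on any doubletext, it outputs at most one program and never returns to it after giving it up.

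Let $M$ be any sep-identifier. For $m<n$, let $e$ be its limit on the canonical recursive texts for $(L_m,L_n)$, and let $\theta(m,n)$ be an index, computed from $e,m,n$, of $x\mapsto\varphi_e(\langle m,n,\langle n,x\rangle\rangle)$. The function $\theta$ is partial $K$-recursive. If $\varphi_e$ is total and separates $(L_m,L_n)$, then $\theta(m,n)$ is an index of a total function separating $(R_n,R_{n+1})$, so $\theta(m,n)>\beta(n)$. This is impossible for large $n$. ∎

In the other constructions, $B_n$ has to defeat finitely many learners at once. It is convenient to state this in terms of single texts.

**Definition 15** Fix $A$. A *machine* is a total recursive map $N$ from sequences to $\mathbb N\cup\{?\}$. A *team* is a finite set of machines. Put $W_?=\emptyset$.

(a) $N$ is *stable on $S$ at $\sigma$* if $\sigma$ is over $S$ and $N(\sigma\tau)=N(\sigma)$ for all $\tau$ over $S$.

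(b) $N$ *encloses* $B$ if, on every text for $B$, it converges to some number $e$ with $B\subseteq W_e$ and $W_e\cap A=\emptyset$.

(c) $N$ *firmly encloses* $B$ if it encloses $B$ and, whenever it is stable on $B$ at $\sigma$ and $z\in W_{N(\sigma)}$, it is also stable on $B\cup\{z\}$ at $\sigma$.

If $N$ encloses $B$, then by Remark 4 it is stable on $B$ at some $\sigma$. For r.e. $S$, stability is the conjunction of a $\Sigma^0_1$ and a $\Pi^0_1$ condition, uniformly in $\sigma$ and an index of $S$.

**Proposition 16** *Let $\mathcal B_0,\mathcal B_1,\dots$ be families of r.e. sets disjoint from $A$.*

(a) *Suppose that, for every $k$ and every team of at most $k$ machines, some set in $\mathcal B_k$ is enclosed by no member. Then there are $B_n\in\mathcal B_{n^2}$ such that each sep-identifier handles only finitely many pairs of the class (1).*

(b) *If the hypothesis holds for teams of machines converging on all texts for $\mathbb N-A$, the conclusion holds for confident sep-identifiers.*

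(c) *If the hypothesis holds with "firmly enclosed", the conclusion holds for conservative sep-identifiers.*

**Proof.** List the sep-identifiers of the relevant kind. Modify each one so that, once it has output a program, it repeats its latest program instead of outputting ?. This preserves success, confidence and conservativeness.

Suppose that $B_0,\dots,B_{n-1}$ have been chosen. Fix $m<n$, a recursive text for $L_m$, and one of the first $n$ sep-identifiers $M$. We derive a machine $N$.

Given a sequence $\sigma$, replace its $s$th symbol $x$ by a block of length $n+1$. The block begins with the $s$th symbol of a fixed recursive text for the first two parts of $L_n$ in (1). It continues with $\langle0,n,x\rangle,\dots,\langle n-1,n,x\rangle$, or with $n$ symbols $\#$ if $x=\#$. This turns a text for $B$ into a text for the set $L_n$ obtained by taking $B_n=B$.

Run $M$ with the resulting sequence as its second input and the equally long initial part of the text for $L_m$ as its first. If the contents intersect or $M$ outputs ?, let $N(\sigma)={?}$. If $M$ outputs $e$, let $N(\sigma)$ be an index, depending injectively on $e$ alone, of

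$$\{x:\varphi_e(\langle i,n,x\rangle)=1\text{ for all }i<n\}.$$

Suppose that $B$ is disjoint from $A$ and that $M$ sep-identifies $(L_m,L_n)$ for $B_n=B$. Then $N$ encloses $B$, because $\langle m,n,x\rangle\in L_m$ for all $x\in A$.

If $M$ is also conservative, the enclosure is firm. To see this, let $N$ be stable on $B$ at $\sigma$. The underlying program $e$ is then the limit of $M$ on a doubletext for $(L_m,L_n)$, so it separates this pair. For $z\in W_{N(\sigma)}$, it is also correct on all data arising from extensions of $\sigma$ over $B\cup\{z\}$. Hence $M$ keeps $e$ on these extensions.

Finally, if $M$ is confident, then $N$ converges on all texts for $\mathbb N-A$, since these give rise to doubletexts.

There are at most $n^2$ derived machines. Choose $B_n$ by applying the hypothesis to this team. Then none of the first $n$ sep-identifiers sep-identifies any $(L_m,L_n)$ with $m<n$. ∎

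**Proposition 17** *There is an infinite class meeting the Popperian criterion on which each confident sep-identifier handles only finitely many pairs.*

**Proof.** Let $A=K$, and let every $\mathcal B_k$ consist of the finite subsets of $\mathbb N-K$. Consider a team of machines $N_i$ converging on all texts for $\mathbb N-K$. Choose $\sigma_i$ at which $N_i$ is stable on $\mathbb N-K$. If $W_{N_i(\sigma_i)}$ is disjoint from $K$, choose also $x_i\notin K\cup W_{N_i(\sigma_i)}$. This is possible because $\mathbb N-K$ is not r.e.

Let $B$ consist of these $x_i$ and the contents of all $\sigma_i$. On a text for $B$ beginning with $\sigma_i$, the limit of $N_i$ is $N_i(\sigma_i)$, and its set meets $K$ or omits $x_i$. So no member encloses $B$, and Proposition 16(b) applies.

For the Popperian learner, list all functions $\chi$, $\chi_{m,n}$ and $1-\chi_{m,n}$, where $\chi$ is the characteristic function of a finite set and $m<n$. Output a program for the first one consistent with the data. The list consists of total functions and contains a separating function for every finite input and for every pair from the class. ∎

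The next two propositions make one machine fail without disturbing the failures already arranged.

**Proposition 18** *Let $P,Q$ be disjoint, recursively inseparable r.e. subsets of a recursive set $Z$. Let $S\supseteq P$ and $W$ be r.e., with $W\cap Q$ finite. Suppose that finitely many machines $N_i$ are stable on $S$ at sequences $\sigma_i$. Then there is an $x\in Z-(Q\cup W)$ such that each $N_i$ is stable on $S\cup\{x\}$ at $\sigma_i$.*

**Proof.** Let $V$ be the set of all $x$ such that $N_i(\sigma_i\tau)\ne N_i(\sigma_i)$ for some $i$ and some $\tau$ over $S\cup\{x\}$. Then $V$ is r.e. and disjoint from $S$. If the required $x$ does not exist, the r.e. sets $W-Q$ and $Q\cup V$ cover $Z$. Give an element of $Z$ the value 1 if it appears first in $W-Q$, and the value 0 otherwise. This recursive function is 1 on $P$ and 0 on $Q$, a contradiction. ∎

Let $D\subseteq S$ with $D$ finite. Say that $(D,S)$ *traps* $N$ if $N$ is stable on $S$ at some $\sigma$ over $D$, and $W_{N(\sigma)}$ meets $A$ or fails to include $D$. In that case $N$ encloses no $B$ with $D\subseteq B\subseteq S$. It is also trapped by every $(D',S')$ with $D'$ finite and $D\subseteq D'\subseteq S'\subseteq S$.

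**Proposition 19** *Let $A,P$ be disjoint, recursively inseparable r.e. subsets of a recursive set $Z$. Let $S\supseteq P$ be r.e. and let $(D,S)$ trap each machine of a team. Let a further machine $N$ be stable on $S$ at $\sigma$. Then there is a set $X\subseteq Z-A$ with at most one element such that*

$$(D\cup\operatorname{content}(\sigma)\cup X,\ S\cup X)$$

*traps $N$ and all machines of the team.*

**Proof.** If $W_{N(\sigma)}$ meets $A$, take $X=\emptyset$. Otherwise apply Proposition 18 with $Q=A$ and $W=W_{N(\sigma)}$ to $N$ and the trapped machines, and take $X=\{x\}$. ∎

**Theorem 20** *For every nonzero r.e. degree there is an infinite class of sets of that degree on which each sep-identifier handles only finitely many pairs.*

**Proof.** Shoenfield [12] proved that every nonzero r.e. degree contains two disjoint, recursively inseparable r.e. sets. Let $A,P$ be such sets in the given degree.

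Given a team, start with $(D,S)=(\emptyset,P)$. While some member encloses $S$, apply Proposition 19 with $Z=\mathbb N$ to trap it together with the members already trapped. A trapped member does not enclose $S$, so the process ends. The final $S$ is a finite extension of $P$, is disjoint from $A$ and is enclosed by no member.

Apply Proposition 16(a) to the family of finite extensions of $P$ disjoint from $A$. All the resulting $L_n$ have the given degree. ∎

To obtain separable sets, we iterate along a tree the device of [7, Proposition 14], which goes back to Jockusch [8]. For a finite string $\alpha$ of numbers, compute $\psi(\alpha,x)$ by running $\varphi_x(x)$ in parallel with the enumerations of all $W_y$ with $y$ an entry of $\alpha$. Act on whichever of the following events happens first.

- If $\varphi_x(x)$ halts with value 0 or 1, output that value.
- If one of these $W_y$ shows more than $x$ elements, output 1.

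Fix a coinfinite recursive set $Z$ of *points*, with a recursive one-one coding $\operatorname{pt}(\alpha,x)$ onto $Z$. For the rest of the paper, let

$$A=\{\operatorname{pt}(\alpha,x):\psi(\alpha,x)=0\},\qquad P_\alpha=\{\operatorname{pt}(\gamma,x):\gamma\supseteq\alpha,\ \psi(\gamma,x)=1\}.$$

The $P_\alpha$ are uniformly r.e. and disjoint from $A$, and $P_{\alpha y}\subseteq P_\alpha$. They have two further properties.

(A) If $y\in\mathrm{Inf}$, then $\psi(\gamma,x)$ is defined for all $\gamma\supseteq\alpha y$ and all $x$. In particular, $P_{\alpha y}$ is recursive.

(B) If all entries of $\alpha$ lie in $\mathrm{Fin}$, then $A$ and $P_\alpha$ are recursively inseparable. Indeed, for almost all $x$ and for $b\in\{0,1\}$, we have $\psi(\alpha,x)=b$ iff $x\in K_b$.

**Theorem 21** *There is an infinite class of pairwise recursively separable sets on which each sep-identifier handles only finitely many pairs.*

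**Proof.** By Proposition 16(a), it suffices to refute the existence of a team such that every recursive set disjoint from $A$ is enclosed by some member. Suppose that there is such a team.

We maintain a string $\alpha$ with entries in $\mathrm{Fin}$, a finite set $D$, and an r.e. set $S\supseteq D\cup P_\alpha$ disjoint from $A$. Initially these are $\lambda$, $\emptyset$ and $P_\lambda$.

Put $C_y=D\cup P_{\alpha y}$. For $y\in\mathrm{Inf}$, this set is recursive by (A), so some member encloses it. That member is not trapped by $(D,S)$, since $D\subseteq C_y\subseteq S$. Hence the $\Sigma^0_2$ set

$$\{y:\text{some member not trapped by }(D,S)\text{ is stable on }C_y\text{ at some sequence}\}$$

includes $\mathrm{Inf}$, and so contains some $y\in\mathrm{Fin}$.

Replace $\alpha$ by $\alpha y$ and $S$ by $C_y$. By (B), Proposition 19 applies and traps one more member while keeping the others trapped. The conditions on $\alpha,D,S$ are preserved. So the step can be repeated indefinitely, although the team is finite. ∎

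## 5 Diagonalizing Against Conservative Separation on Almost All Pairs

By Corollary 7, the recursive sets of [7, Theorem 16] cannot resist conservative learners on every infinite subclass. With r.e. sets this becomes possible, and the learners can even be defeated on almost all pairs.

**Theorem 22** *There is an infinite class which has a confident and set-driven recsep-identifier, but on which each conservative sep-identifier handles only finitely many pairs.*

**Proof.** The sets $B_n$ will describe their own separating functions through a chain of pointers of bounded length. A confident learner can follow the chain. A conservative learner will be made to accept a pointer in advance, so that it cannot react when the pointer appears.

**The families $\mathcal B_k$.** Keep $A$ and the $P_\alpha$ from Section 4. Outside $Z$, fix recursive one-one codings, with disjoint recursive ranges, of *links* $\operatorname{ln}(a,z)$ and *marks* $\operatorname{mk}(a,p)$. In both cases $a$ is the *address*. Let $F(a)$ be the set of all links and marks with address at least $a$. A link $\operatorname{ln}(a,z)$ is *live* if $z>a$ and $z\in K_0$, and *dead* otherwise.

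The *route* of a set $B$ starts at address 0. From $a$ it moves to the least $z$ such that $\operatorname{ln}(a,z)$ is a live link in $B$, and it stops if there is none. Follow the route until it stops or has made $k$ moves, and let $a$ be the address reached. The *$k$-advice* of $B$ is the least $p$ with $\operatorname{mk}(a,p)\in B$, if there is one.

Let $\mathcal B_k$ consist of the r.e. sets $B$ whose $k$-advice is an index of a total function separating $(A,B)$.

**A confident and set-driven recsep-identifier.** Let $B_n\in\mathcal B_{n^2}$ be arbitrary, and form the class (1). The learner outputs ? unless each input contains exactly one tag. In that case, let $m<n$ be the numbers of the two tags and let $t$ be the number of distinct data. Let $E$ be the set of all $x$ such that $\langle m,n,x\rangle$ occurs in the input with tag $n$.

The learner computes the $n^2$-advice $p$ of $E$, using the first $t$ steps of the enumeration of $K_0$ in place of $K_0$. If there is no advice, it outputs ?. Otherwise it outputs a canonical program for $(\varphi_p)_{m,n}$ if tag $n$ is in the second input, and for $1-(\varphi_p)_{m,n}$ if it is in the first.

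This learner is set-driven, so it converges if there are only finitely many data. If one of the texts contains no tag or several tags, it converges to ?. In the remaining case $t$ tends to infinity, and the live links recognized in $E$ increase to all live links of the limit of $E$. The at most $n^2$ moves of the route then stabilize one after another, and so does the advice. Thus the learner is confident. On $L_m,L_n$ there are infinitely many data and $E$ tends to $B_n$, so the final program is total and correct.

**Positions.** By Proposition 16(c), it remains to refute the following assumption: there is a team of at most $k$ machines such that every set in $\mathcal B_k$ is firmly enclosed by some member.

A *position of depth $j$* is a tuple $(\alpha,a,D,S)$ satisfying the following conditions.

(C) The entries of $\alpha$ lie in $\mathrm{Fin}$, the set $D$ is finite, and $S$ is r.e. and disjoint from $A$.

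(D) $D\cup P_\alpha\cup F(a)\subseteq S$ and $D\cap F(a)=\emptyset$.

(E) The route of $D$ reaches $a$ after exactly $j$ moves.

(F) $(D,S)$ traps at least $j$ members of the team.

The tuple $(\lambda,0,\emptyset,P_\lambda\cup F(0))$ has depth 0, and by (F) no position has depth $k+1$. So it suffices to turn a position of depth $j\le k$ into one of depth $j+1$. Fix such a position.

**The candidate sets.** Compute from $y$ an index $p(y)$ of the following function. It is 1 on $D$ and on all links and marks. On points $\operatorname{pt}(\gamma,x)\notin D$ with $\gamma\supseteq\alpha y$, it is $\psi(\gamma,x)$. Everywhere else it is 0. Put

$$C_y=D\cup P_{\alpha y}\cup F(a+1)\cup\{\operatorname{mk}(a,p(y))\}\cup\{\operatorname{ln}(a,z):z\in K_1\}.$$

These sets are uniformly r.e. Below, $Y$ ranges over finite sets of dead links with address $a$. We always have $D\subseteq C_y\cup Y\subseteq S$.

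All links of $C_y\cup Y$ with address below $a$ belong to $D$, and all its links with address $a$ are dead. Its route therefore stops at $a$ after $j$ moves, and its $k$-advice is $p(y)$. By (A),

$$C_y\cup Y\in\mathcal B_k\quad\text{whenever }y\in\mathrm{Inf}.\tag{2}$$

**Some member ignores a live link.** We claim that for each $y\in\mathrm{Inf}$ there are a set $Y$, a member $N$ not trapped by $(D,S)$, a sequence $\sigma$ and a number $z$ satisfying the following condition.

(G) The sequence $\sigma$ is over $C_y\cup Y$, the link $\operatorname{ln}(a,z)$ is live, $z$ exceeds all addresses in $\sigma$, and $N$ is stable on $C_y\cup Y\cup\{\operatorname{ln}(a,z)\}$ at $\sigma$.

Let $Q$ be the set of live links with address $a$, and let $P=\{\operatorname{ln}(a,z):z\in K_1\}$. These sets are disjoint, r.e. and recursively inseparable, and $P\subseteq C_y$.

Start with $Y=\emptyset$ and with no member discarded. We maintain that each discarded member $N_i$ is stable on $C_y\cup Y$ at a sequence $\sigma_i$ with $Y\not\subseteq W_{N_i(\sigma_i)}$. In particular, it does not enclose $C_y\cup Y$.

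By (2), some member $N$ firmly encloses $C_y\cup Y$. It is neither discarded nor trapped by $(D,S)$. Choose $\sigma$ at which it is stable on this set.

*Case 1: $W_{N(\sigma)}\cap Q$ is infinite.* Choose $\operatorname{ln}(a,z)$ in this intersection with $z$ above all addresses in $\sigma$. Firmness gives (G).

*Case 2: $W_{N(\sigma)}\cap Q$ is finite.* Apply Proposition 18 to $N$ and the discarded members, within the recursive set of links with address $a$. It gives a dead link outside $W_{N(\sigma)}$ whose addition keeps all these machines stable. Add it to $Y$, discard $N$ and repeat.

Case 2 occurs at most $k$ times, which proves the claim.

**The next position.** The existence of $Y,N,\sigma,z$ as in the claim is a $\Sigma^0_2$ property of $y$. Indeed, $N$ ranges over a fixed finite set, and the remaining conditions, including that the links in $Y$ are dead, are conjunctions of $\Sigma^0_1$ and $\Pi^0_1$ statements. The property holds on $\mathrm{Inf}$, so it holds for some $y\in\mathrm{Fin}$. Fix this $y$ and its witnesses, and put

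$$D'=D\cup\{\operatorname{ln}(a,z)\},\qquad S'=C_y\cup Y\cup\{\operatorname{ln}(a,z)\}.$$

Since $D\subseteq D'\subseteq S'\subseteq S$, every member trapped by $(D,S)$ is trapped by $(D',S')$. By (B), the sets $A$ and $P_{\alpha y}\subseteq S'$ are recursively inseparable. Proposition 19 therefore gives a set $X$ of at most one point outside $A$ such that

$$D''=D'\cup\operatorname{content}(\sigma)\cup X,\qquad S''=S'\cup X$$

trap all these members and also $N$.

We check that $(\alpha y,z,D'',S'')$ has depth $j+1$. Conditions (C) and (F) hold by construction. For (D), the set $S''$ includes $D''$, $P_{\alpha y}$ and $F(a+1)\supseteq F(z)$, while every address in $D''$ is below $z$. For (E), the links of $D''$ with address below $a$ are those of $D$, and its only live link with address $a$ is $\operatorname{ln}(a,z)$. So its route reaches $z$ after exactly $j+1$ moves.

Repeating this step produces a position of depth $k+1$, a contradiction. This proves the theorem and completes the proof of Theorem 5. ∎
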